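# A Reciprocity Law for Dual Convex Programs

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** A convex program with perturbations is specified by a closed proper convex bifunction $F$ from $R^m$ to $R^n$, or equivalently by a closed proper convex function $f(u,x)=(Fu)(x)$. The program (P) is to minimize $f(0,x)$, and $u$ represents a violation of its constraints. The adjoint bifunction has the graph function

$$g(x^*,u^*)=(F^*x^*)(u^*)=\inf_{u,x}\{f(u,x)-\langle x,x^*\rangle+\langle u,u^*\rangle\},$$

and the dual program (P\*) is to maximize $g(0,u^*)$. We write $\mu$ for the infimum in (P) and $\nu$ for the supremum in (P\*), so that $\nu\le\mu$. The programs are *consistent* if $\mu<+\infty$ and $\nu>-\infty$, respectively.

Rockafellar [**9**] showed that $\mu=\nu$ exactly when (P) is *normal*, meaning that $\inf F$ agrees with its closure at $0$, and that this happens exactly when (P\*) is normal. He also characterized the saddle-points of the Lagrangian as the pairs formed by a Kuhn-Tucker vector and an optimal solution. His tests for normality, strict consistency and the existence of a Kuhn-Tucker vector, each make one of the two programs respond at most linearly to perturbations. In many programs, however, a violation of size $\tau$ saves an amount of order $\tau^{1/2}$, or $\tau\log(1/\tau)$. Our purpose is to extend the duality theorem to all such rates.

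Fix any norms on $R^m$ and $R^n$, and measure starred vectors in the dual norms. For real $\lambda$ and $\tau>0$, put

$$\omega_\lambda(\tau)=\sup_{u,x}\frac{[\lambda-f(u,x)]_+}{\max\{1,|x|,|u|/\tau\}},\qquad \omega^*_\lambda(\tau)=\sup_{x^*,u^*}\frac{[g(x^*,u^*)-\lambda]_+}{\max\{1,|u^*|,|x^*|/\tau\}}, \tag{1.1}$$

where $[a]_+=\max\{a,0\}$. If $\lambda$ is regarded as a target cost, the *modulus* $\omega_\lambda(\tau)$ is the greatest relative saving below the target that a relative violation $\tau$ can buy.

The main result, in §3, is that these moduli are reciprocal. With $\Omega_\lambda=\tau+\omega_\lambda$ and $\Omega^*_\lambda=\tau+\omega^*_\lambda$, one always has

$$\Omega_\lambda(\tau)\,\Omega^*_{\lambda'}(\tau)\ge(\lambda-\lambda')\,\tau. \tag{1.2}$$

If at least one program is consistent, one also has $\Omega_\lambda\Omega^*_\lambda=O(\tau)$ as $\tau\downarrow0$. In that case the lower Hölder exponent of either modulus and the upper exponent of the other add up to $1$, at all but countably many levels $\lambda$. The classical theorem corresponds to the exponents $1$ and $0$.

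When both programs are consistent, it follows that

$$\mu-\nu\le\liminf_{\tau\downarrow0}\ \omega_\mu(\tau)\,\omega^*_\nu(\tau)/\tau. \tag{1.3}$$

Regularity can therefore be shared between the programs: Hölder exponents with sum greater than $1$ force normality. We determine the supremum of the gaps compatible with any prescribed pair of concave rates. In particular, sum $1$ does not suffice. In §4 we obtain a necessary and sufficient condition for a feasible pair to be a saddle-point, in which only local moduli appear. In §§5 and 6 we find all the limits of regularized values along power curves, for consistent semialgebraic programs with a gap, and specialize to semidefinite programs.

The linear end of the scale is the known equivalence of calmness, exact penalties and multipliers; see Burke [**3**]. Later criteria for normality rest on closedness conditions [**2**] or on special structure [**13**]. They are of a different kind, and (1.3) does not replace them. We know of no earlier criterion combining sublinear rates on the two sides.

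Reciprocal relations between primal and dual quantities were found by Todd and Ye [**12**] for approximate Farkas lemmas, and by Freund [**5**] for level sets of conic programs. Lemma 1 below is in the same spirit, and is an instance of the duality between the $K$- and $J$-functionals of interpolation theory [**1**]. The transform (2.5) is essentially Lozanovskii's conjugation of concave functions [**8**].

The closest earlier work on the interior of a duality gap is that of Tsuchiya, Lourenço, Muramatsu and Okuno [**14**], [**15**], to whom the study of limits of regularized values is due. They proved that perturbations along straight lines fill the gap of a feasible semidefinite pair when both singularity degrees are one, and that this can fail in degree two. Theorems 5 and 6 cover all degrees, with the help of Sturm's error bound [**11**].

2\. **Bifunctions and their moduli.** We use the elementary theory of convex functions [**10**]. The function $g$ is closed, proper and concave, and

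$$f(u,x)=\sup_{x^*,u^*}\{g(x^*,u^*)+\langle x,x^*\rangle-\langle u,u^*\rangle\}. \tag{2.1}$$

Taking $x^*=0$, we see that

$$\nu\le\liminf_k f(u_k,x_k)\quad\text{whenever } u_k\to0. \tag{2.2}$$

The two programs play symmetric roles. If $-g$ is taken as a graph function, with perturbation $x^*$, its adjoint is $-f(-u,-x)$. This exchanges the two moduli and reverses the sign of $\lambda$.

Write $N_\tau(u,x)=\max\{1,|x|,|u|/\tau\}$. A change of norms alters $N_\tau$, and hence the moduli, only by bounded factors.

**Lemma 1.** *For all real $\lambda$ and all $\tau>0$,*

$$\omega_\lambda(\tau)=\min_{x^*,u^*}\{\tau|u^*|+|x^*|+[\lambda-g(x^*,u^*)]_+\}, \tag{2.3}$$

$$\omega^*_\lambda(\tau)=\min_{u,x}\{\tau|x|+|u|+[f(u,x)-\lambda]_+\}. \tag{2.4}$$

*Proof.* By (2.1), $\lambda-f(u,x)$ is at most $N_\tau(u,x)$ times the expression in braces in (2.3). Hence $c=\omega_\lambda(\tau)$ is finite and does not exceed any value of that expression.

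The convex function $f$ majorizes the finite concave function $\lambda-cN_\tau$. By Fenchel's duality theorem [**10**, Theorem 31.1], some affine function $a+\langle x,x^*\rangle-\langle u,u^*\rangle$ lies between them. Since it lies below $f$, we have $a\le g(x^*,u^*)$. Put $s=\tau|u^*|+|x^*|$. Minimizing the affine function over $|x|\le R$, $|u|\le\tau R$, we get

$$a-Rs\ge\lambda-cR\qquad(R\ge1).$$

Letting $R\to\infty$ gives $s\le c$, and $R=1$ gives $s+\lambda-a\le c$. Thus $s+[\lambda-g(x^*,u^*)]_+\le c$, which proves (2.3). Formula (2.4) is symmetric. ∎

Both moduli are therefore nonnegative, nondecreasing and concave in $\tau$. As functions of $\lambda$, the first is nondecreasing and the second nonincreasing.

For any nonnegative nondecreasing concave function $\varphi$ on $(0,\infty)$, put

$$\hat\varphi(\tau)=\sup_{t>0}\frac{\varphi(t)}{t+\tau}. \tag{2.5}$$

Since $\varphi(t)/t$ is nonincreasing,

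$$\varphi(\tau)/(2\tau)\le\hat\varphi(\tau)\le\varphi(\tau)/\tau. \tag{2.6}$$

All order symbols involving $\tau$ will refer to $\tau\downarrow0$.

**Lemma 2.** (a) *If $\lambda<\nu$, then $\omega_\lambda=O(\tau)$. If $\lambda>\mu$, then $\omega^*_\lambda=O(\tau)$.*

(b) *Suppose at least one program is consistent. Then $\omega_\lambda(\tau)\to0$ for real $\lambda\le\mu$, and $\omega^*_\lambda(\tau)\to0$ for real $\lambda\ge\nu$.*

*Proof.* By symmetry we need only treat $\omega_\lambda$. For (a), insert in (2.3) a pair $(0,u^*)$ with $g(0,u^*)\ge\lambda$.

If (b) fails, there are $c>0$, $\tau_k\downarrow0$ and $(u_k,x_k)$ with

$$f(u_k,x_k)\le\lambda-cN_k,\qquad N_k=N_{\tau_k}(u_k,x_k).$$

If a subsequence of $N_k$ were bounded, lower semicontinuity would give an $x$ with $f(0,x)\le\lambda-c<\mu$. Hence $N_k\to\infty$, and we may suppose $x_k/N_k\to d$. Also $u_k/N_k\to0$.

Dividing the inequality contained in (2.1) by $N_k$, we find that $\langle d,x^*\rangle\le-c$ whenever $g(x^*,u^*)$ is finite. Thus (P\*) is inconsistent, and so $f(0,x_0)$ is finite for some $x_0$. But then (2.1) gives $f(0,x_0+td)\le f(0,x_0)-ct$ for all $t\ge0$. This contradicts $\mu\ge\lambda$. ∎

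3\. **Reciprocity and normality.** The following is the main theorem.

**Theorem 1.** *Let $F$ be any closed proper convex bifunction.*

(a) *For all real $\lambda,\lambda'$ and all $\tau>0$,*

$$\lambda-\lambda'\le\omega^*_{\lambda'}(\tau)+\bigl(\tau+\omega^*_{\lambda'}(\tau)\bigr)\,\hat\omega_\lambda(\tau). \tag{3.1}$$

*In particular, (1.2) holds.*

(b) *If at least one program is consistent, then $\Omega_\lambda\Omega^*_\lambda=O(\tau)$ for every real $\lambda$.*

*Proof.* (a) Let $w=\omega^*_{\lambda'}(\tau)$, and let $(u,x)$ attain the minimum in (2.4) at the level $\lambda'$. With $R=\max\{1,|x|\}$, we have

$$f(u,x)\le\lambda'+w,\qquad |u|+\tau R\le\tau+w.$$

For $t>|u|/R$ one has $N_t(u,x)=R$, so that

$$\lambda-f(u,x)\le R\,\omega_\lambda(t)\le R(t+\tau)\,\hat\omega_\lambda(\tau).$$

Letting $t\downarrow|u|/R$, we obtain (3.1). Multiplying by $\tau$ and using (2.6), we obtain (1.2).

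(b) By symmetry, assume that $\nu_0=g(0,u_0^*)$ is finite for some $u_0^*$. Take any $(u,x)$ with $f(u,x)<\lambda$, and let $R=N_\tau(u,x)$. By (2.4) and (2.1),

$$\omega^*_\lambda(\tau)\le2\tau R,\qquad \frac{\lambda-f(u,x)}{R}\le\frac{[\lambda-\nu_0]_+}{R}+\tau|u_0^*|.$$

Multiply the second inequality by $\omega^*_\lambda(\tau)$, use the first, and take the supremum. The result is

$$\omega_\lambda(\tau)\,\omega^*_\lambda(\tau)\le\tau\bigl(2[\lambda-\nu_0]_++|u_0^*|\,\omega^*_\lambda(\tau)\bigr).$$

This is also true if no such $(u,x)$ exists, since then $\omega_\lambda=0$. Both moduli are bounded for $\tau\le1$, so (b) follows. ∎

To see the classical theorem in this, suppose that $\mu$ is finite and (P) is normal. Given $\lambda<\mu$, we have $\inf F\ge\lambda$ on some ball $|u|\le r$. Convexity then gives $(\inf F)(u)\ge\lambda-(\mu-\lambda)|u|/r$ for all $u$, so $\omega_\lambda=O(\tau)$. For $\lambda'>\nu$ we have $\omega^*_{\lambda'}\to0$ by Lemma 2. Hence (1.2) forces $\lambda\le\lambda'$, and $\mu=\nu$.

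For the intermediate cases, define the *lower* and *upper exponents*

$$\alpha(\lambda)=\liminf_{\tau\downarrow0}\frac{\log\Omega_\lambda(\tau)}{\log\tau},\qquad \bar\alpha(\lambda)=\limsup_{\tau\downarrow0}\frac{\log\Omega_\lambda(\tau)}{\log\tau},$$

and define $\beta,\bar\beta$ in the same way from $\Omega^*_\lambda$. All four lie in $[0,1]$. The first two are nonincreasing in $\lambda$, and the last two are nondecreasing. The number $\alpha(\lambda)$ is the supremum of the $\theta\le1$ for which $\omega_\lambda=O(\tau^\theta)$. By Lemma 2, $\alpha=1$ below $\nu$ and $\beta=1$ above $\mu$.

**Corollary.** *If at least one program is consistent, then for all but countably many real $\lambda$,*

$$\alpha(\lambda)+\bar\beta(\lambda)=1=\bar\alpha(\lambda)+\beta(\lambda).$$

*Proof.* Taking logarithms in Theorem 1, we get, for $\lambda'<\lambda$,

$$1-\bar\beta(\lambda)\le\alpha(\lambda)\le1-\bar\beta(\lambda'),\qquad 1-\beta(\lambda)\le\bar\alpha(\lambda)\le1-\beta(\lambda').$$

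The monotone functions $\beta$ and $\bar\beta$ are continuous outside a countable set. ∎

The exponents can vary within a gap in any monotone way. Let $\theta:(0,1)\to(0,1)$ be nonincreasing, let $m=n=1$, and set

$$f(u,x)=\int_0^1\bigl[1-u^{\theta(s)}x^{1-\theta(s)}\bigr]_+\,ds\qquad(u\ge0,\ x\ge0),$$

with $f=+\infty$ elsewhere. Then $\mu=1$. Also $\nu=0$, by (2.2) and the equation $g(0,0)=\inf f=0$. Since $f$ is nonincreasing in each variable on the quadrant,

$$\omega_\lambda(\tau)=\sup_{R\ge1}\frac1R\Bigl[\lambda-\int_0^1[1-R\tau^{\theta(s)}]_+\,ds\Bigr]_+.$$

Let $0<\lambda'<\lambda<1$ and $\tau\le1$. Restricting the integral to $s<\lambda$ gives an upper bound, and choosing $R=\tau^{-\theta(\lambda')}$ gives a lower bound:

$$(\lambda-\lambda')\tau^{\theta(\lambda')}\le\omega_\lambda(\tau)\le\lambda\tau^{\theta(\lambda)}.$$

Thus $\alpha=\bar\alpha=\theta$ wherever $\theta$ is continuous.

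We turn to criteria for normality. When both programs are consistent, $\mu$ and $\nu$ are finite, and we abbreviate $\omega=\omega_\mu$ and $\omega^*=\omega^*_\nu$.

**Theorem 2.** (a) *Normality holds if and only if*

$$\liminf_{\tau\downarrow0}\Omega_\lambda(\tau)\Omega^*_{\lambda'}(\tau)/\tau=0\quad\text{for all real }\lambda<\mu\text{ and }\lambda'>\nu.$$

(b) *If both programs are consistent, then*

$$\mu-\nu\le\liminf_{\tau\downarrow0}\hat\omega(\tau)\,\omega^*(\tau)\le\liminf_{\tau\downarrow0}\omega(\tau)\,\omega^*(\tau)/\tau. \tag{3.2}$$

*Proof.* (a) If $\mu=\nu$, both factors are $O(\tau)$ by Lemma 2(a). If $\nu<\mu$, apply (1.2) with $\nu<\lambda'<\lambda<\mu$.

(b) Take $\lambda=\mu$ and $\lambda'=\nu$ in (3.1). The terms $\omega^*(\tau)$ and $\tau\hat\omega(\tau)\le\omega(\tau)$ tend to $0$ by Lemma 2(b). ∎

In particular, two consistent programs are normal if $\omega=O(\tau^a)$ and $\omega^*=O(\tau^b)$ with $a+b>1$. They are also normal if $\omega=O(\tau\log(1/\tau))$ and $\omega^*=o(1/\log(1/\tau))$.

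As an illustration, let $f(u,x)=x_2^{-2}-x_1$ if $|x_1|^{3/2}\le u$ and $x_2>0$, with $f=+\infty$ otherwise. Here $\mu=\nu=0$. Neither program is strictly consistent, and neither extremum is attained, so there are no Kuhn-Tucker vectors on either side. Yet both moduli are $O(\tau^{2/3})$. For $\omega$ this follows from (1.1), and for $\omega^*$ from (2.4) with $u=x_1=0$ and $x_2=\tau^{-1/3}$.

The first bound in (3.2) is best possible at every rate. By a *rate* we mean a bounded continuous nondecreasing concave function on $[0,\infty)$ which vanishes at $0$ and nowhere else. Powers are regarded as rates by making them constant beyond $1$.

**Theorem 3.** *Let $\varphi,\psi$ be rates, and let $\Gamma=\liminf_{\tau\downarrow0}\hat\varphi(\tau)\psi(\tau)$. Any two consistent dual programs such that*

$$\omega(\tau)\le\varphi(\tau),\qquad\omega^*(\tau)\le\psi(\tau)\qquad\text{for all small }\tau \tag{3.3}$$

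*satisfy $\mu-\nu\le\Gamma$. Conversely, every $\gamma$ with $0<\gamma<\Gamma$ is the gap of such a pair, with $m=n=1$ and both extrema attained. Hence (3.3) guarantees normality if and only if $\liminf_{\tau\downarrow0}\varphi(\tau)\psi(\tau)/\tau=0$.*

*Proof.* If $\omega\le\varphi$ on $(0,t_0]$, then $\hat\omega\le\max\{\hat\varphi,\omega(t_0)/t_0\}$. Since $\psi(\tau)\to0$, the first assertion follows from (3.2).

Now let $0<\gamma<\Gamma$. Then $\hat\varphi(\tau)\to\infty$, so $\varphi(t)/t\to\infty$ as $t\downarrow0$. On the nonnegative quadrant put $h(u,x)=x\varphi(u/x)$, with $h(u,0)=0$. This function is continuous, concave and nondecreasing in each variable. Define

$$f(u,x)=[\gamma-h(u,x)]_+\qquad(u\ge0,\ x\ge0), \tag{3.4}$$

and $f=+\infty$ elsewhere. Then $\mu=\gamma$, attained at $x=0$. For $u>0$ we have $h(u,x)\to\infty$ as $x\to\infty$. Hence $g(0,0)=\inf f=0$, and (2.2) shows that $\nu=0$, attained at $u^*=0$.

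With $R=N_\tau(u,x)$, we have $\gamma-f(u,x)\le h(\tau R,R)=R\varphi(\tau)$. Thus $\omega\le\varphi$. Next, $f$ vanishes at $x=\gamma/\varphi(t)$, $u=tx$, for every $t>0$. Formula (2.4) therefore gives

$$\omega^*(\tau)\le\inf_{t>0}\frac{\gamma(t+\tau)}{\varphi(t)}=\frac{\gamma}{\hat\varphi(\tau)}, \tag{3.5}$$

and this is at most $\psi(\tau)$ for small $\tau$. The last assertion follows from (2.6). ∎

For $\varphi=A\tau^\theta$ with $0<\theta<1$, one calculates that $\hat\varphi(\tau)=\theta^\theta(1-\theta)^{1-\theta}A\tau^{\theta-1}$ for small $\tau$. This yields the following bound at the critical exponents. *If both programs are consistent, and $\omega\le A\tau^\theta$ and $\omega^*\le B\tau^{1-\theta}$ for small $\tau$, then*

$$\mu-\nu\le\theta^\theta(1-\theta)^{1-\theta}AB.$$

By (3.5), equality occurs in the program (3.4) with $\gamma$ equal to the right side.

4\. **Lagrangian functions and saddle-points.** The Lagrangian of (P) is

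$$L(u^*,x)=\inf_u\{f(u,x)+\langle u,u^*\rangle\}.$$

It satisfies $\sup_{u^*}L(u^*,x)=f(0,x)$ and $\inf_xL(u^*,x)=g(0,u^*)$ [**9**, §4].

Let $\bar x$ and $\bar u^*$ be feasible solutions, so that $f(0,\bar x)$ and $g(0,\bar u^*)$ are finite. They form a saddle-point exactly when these two numbers are equal. Fix a radius $r\in(0,1]$, however small, and define the *local moduli*

$$\rho(\tau)=f(0,\bar x)-\min\{f(u,x)\mid |u|\le\tau,\ |x-\bar x|\le r\},$$

$$\rho^*(\tau)=\max\{g(x^*,u^*)\mid |x^*|\le\tau,\ |u^*-\bar u^*|\le r\}-g(0,\bar u^*).$$

Each is computed from one program alone, near the given point.

**Theorem 4.** *For feasible $\bar x$ and $\bar u^*$ and every $\tau>0$,*

$$f(0,\bar x)-g(0,\bar u^*)\le\frac{(1+|\bar x|)(1+|\bar u^*|)}{r^2}\cdot\frac{(\tau+\rho(\tau))(\tau+\rho^*(\tau))}{\tau}. \tag{4.1}$$

*Moreover, the following conditions are equivalent:*

(a) *$(\bar u^*,\bar x)$ is a saddle-point of $L$;*

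(b) *$\rho=O(\tau)$ and $\rho^*=O(\tau)$;*

(c) *$\liminf_{\tau\downarrow0}(\tau+\rho(\tau))(\tau+\rho^*(\tau))/\tau=0$.*

*Proof.* Put $\lambda=f(0,\bar x)$ and $k=(1+|\bar x|)/r\ge1$. Given $(u,x)$ with $f(u,x)<\lambda$, let $s=1/(kN_\tau(u,x))$. Then $s\le1$, $|su|\le\tau$ and $s|x-\bar x|\le r$. By convexity,

$$\lambda-\rho(\tau)\le f\bigl(su,\bar x+s(x-\bar x)\bigr)\le\lambda-s\bigl(\lambda-f(u,x)\bigr).$$

Hence $\omega_\lambda\le k\rho$. In the same way $\omega^*_{\lambda'}\le k^*\rho^*$, where $\lambda'=g(0,\bar u^*)$ and $k^*=(1+|\bar u^*|)/r$. Now (1.2) gives (4.1), and so (c) implies (a).

If (a) holds, then $\lambda=\lambda'$. By (2.1),

$$f(u,x)\ge\lambda-|\bar u^*||u|,\qquad g(x^*,u^*)\le\lambda+|\bar x||x^*|,$$

which gives (b). Clearly (b) implies (c). ∎

Thus a feasible pair is a saddle-point as soon as $\rho=O(\tau^a)$ and $\rho^*=O(\tau^b)$, where $0<a,b\le1$ and $a+b>1$. Both estimates then improve automatically to linear ones.

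No such statement holds when $a+b=1$. In the program (3.4), with $\varphi=\tau^a$, $\bar x=0$ and $\bar u^*=0$, we have $\rho\le\omega=O(\tau^a)$ and $\rho^*\le\omega^*=O(\tau^{1-a})$, although there is a gap.

5\. **Regularized programs.** In this section both programs are consistent. For $\epsilon,\delta>0$, let

$$\Phi(\epsilon,\delta)=\inf\{f(u,x)+\delta|x|\mid |u|\le\epsilon,\ x\in R^n\}.$$

This is the value obtained by relaxing the constraints and charging for the size of the solution. It is finite by (2.1), and it is convex and nonincreasing in $\epsilon$.

**Lemma 3.** *Let $0<\epsilon,\delta,\eta\le1$. If $\omega_\lambda(\epsilon\delta)\le\eta\delta$, then $\Phi(\epsilon,\delta)\ge\lambda-\eta$. If $\omega^*_\lambda(\epsilon\delta)\le\eta\epsilon$, then $\Phi(\epsilon,\delta)\le\lambda+\eta$.*

*Proof.* For $|u|\le\epsilon$ we have $N_{\epsilon\delta}(u,x)\le|x|+1/\delta$. The first hypothesis therefore gives $f(u,x)\ge\lambda-\eta\delta|x|-\eta$.

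Under the second hypothesis, (2.4) provides $(u,x)$ with

$$\epsilon\delta|x|+|u|+[f(u,x)-\lambda]_+\le\eta\epsilon.$$

Then $|u|\le\epsilon$ and $\delta|x|+f(u,x)\le\lambda+\eta$. ∎

Consider the curves $(\epsilon,\delta)=(ct^{1-\theta},t^\theta)$, where $c>0$, $0<\theta<1$ and $t\downarrow0$. Along them $\epsilon\delta=ct$, so Lemma 3 shows that

$$\alpha(\lambda)>\theta\ \Longrightarrow\ \liminf\Phi\ge\lambda,\qquad\beta(\lambda)>1-\theta\ \Longrightarrow\ \limsup\Phi\le\lambda. \tag{5.1}$$

For semialgebraic data this leads to a complete description. We use the following fact [**4**, 5.2]. If $H(\lambda,\tau)$ is a positive semialgebraic function on $R\times(0,\infty)$, there is a finite set of rational numbers such that, for each $\lambda$, one has $H(\lambda,\tau)\sim C\tau^q$ as $\tau\downarrow0$, with $C>0$ and $q$ in that set.

**Theorem 5.** *Suppose that $f$ and the norms are semialgebraic, and that $-\infty<\nu<\mu<+\infty$. Then there are levels and rational exponents*

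$$\nu=\lambda_0<\lambda_1<\dots<\lambda_k=\mu,\qquad 1=\theta_0>\theta_1>\dots>\theta_k>\theta_{k+1}=0,$$

*with the following properties. For $1\le j\le k$ and $\lambda_{j-1}<\lambda<\lambda_j$, one has $\alpha(\lambda)=\theta_j$ and $\beta(\lambda)=1-\theta_j$. The limit*

$$\Phi_\theta(c)=\lim_{t\downarrow0}\Phi(ct^{1-\theta},t^\theta)$$

*exists for all $c>0$ and $0<\theta<1$. Furthermore:*

(a) *If $\theta_{j+1}<\theta<\theta_j$, where $0\le j\le k$, then $\Phi_\theta(c)=\lambda_j$ for all $c$.*

(b) *If $\theta=\theta_j$, where $1\le j\le k$, then $\Phi_\theta$ is continuous, convex and nonincreasing. It tends to $\lambda_j$ as $c\downarrow0$ and to $\lambda_{j-1}$ as $c\to\infty$.*

*In particular, every number between $\nu$ and $\mu$ is a limit along one of these curves.*

*Proof.* By the Tarski-Seidenberg theorem, $\Omega$, $\Omega^*$ and $\Phi$ are semialgebraic in all their arguments. The fact just quoted shows that $\alpha=\bar\alpha$ and $\beta=\bar\beta$. It also shows that these functions take finitely many values, all rational, and that

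$$\omega_\lambda=O(\tau^{\alpha(\lambda)}),\qquad\omega^*_\lambda=O(\tau^{\beta(\lambda)}). \tag{5.2}$$

For $\nu<\lambda<\mu$, both $\Omega_\lambda$ and $\Omega^*_\lambda$ tend to $0$ by Lemma 2. Hence both exponents are positive there.

Let the $(\lambda_{j-1},\lambda_j)$ be the maximal open subintervals of $(\nu,\mu)$ on which the monotone function $\alpha$ is constant, and let $\theta_j$ be its values. By the Corollary, $\beta=1-\theta_j$ at all but countably many points of the $j$th interval. By monotonicity this holds at every point of it. Hence $0<\theta_j<1$.

For $0\le j\le k$ we now have

$$\alpha(\lambda)\ge\theta_j\ \text{ if }\lambda<\lambda_j,\qquad\beta(\lambda)\ge1-\theta_{j+1}\ \text{ if }\lambda>\lambda_j.$$

Together with (5.1), this proves (a). It also shows that, for $\theta=\theta_j$, all cluster values of $\Phi$ along the curve lie in $[\lambda_{j-1},\lambda_j]$.

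Since $\theta_j$ is rational, $\Phi$ is a semialgebraic function of $t$ along this curve, and so it has a limit. The limit is finite, convex and nonincreasing in $c$, hence continuous.

Finally, fix $\lambda\in(\lambda_{j-1},\lambda_j)$ and $\theta=\theta_j$. By (5.2) there is an $M>0$, independent of $c$, such that for small $t$

$$\omega_\lambda(\epsilon\delta)\le Mc^\theta\delta,\qquad\omega^*_\lambda(\epsilon\delta)\le Mc^{-\theta}\epsilon.$$

Lemma 3 gives $\Phi_\theta(c)\ge\lambda-Mc^\theta$ for small $c$, and $\Phi_\theta(c)\le\lambda+Mc^{-\theta}$ for large $c$. As $\lambda$ was arbitrary in the interval, (b) follows. ∎

6\. **Conic and semidefinite programs.** Let $K$ be a closed convex cone with dual cone $K^*$, and let $S$ be a subspace. Set $f(u,x)=\langle c,x\rangle$ if $x\in b+S$ and $x+u\in K$, with $f=+\infty$ otherwise. Writing $s=u^*+x^*$, one finds

$$g(x^*,u^*)=\langle c-s,b\rangle\quad\text{if } s\in c+S^\perp\text{ and } s-x^*\in K^*,$$

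with $g=-\infty$ otherwise. Thus (P\*) has the same form as (P), up to signs and a constant. Replacing $|u^*|$ by $|s|$ in (1.1) changes the dual moduli only by bounded factors for $\tau\le1$.

The moduli can be estimated here from the constraints alone. Let

$$H=\{(x,\sigma)\mid\sigma\ge0,\ x\in K\cap(\sigma b+S)\}.$$

We say that (P) has the *homogeneous error bound* $\varphi$, where $\varphi$ is a rate, if

$$\operatorname{dist}((x,\sigma),H)=O(\varphi(\tau))$$

uniformly over $|x|\le1$, $0\le\sigma\le1$, $x\in\sigma b+S$ and $\operatorname{dist}(x,K)\le\tau$. The same definition applies to (P\*). For the exponential cone, error bounds with the rates $\tau\log(1/\tau)$ and $1/\log(1/\tau)$ are obtained in [**6**].

Suppose now that $K$ is the cone of positive semidefinite matrices and that $V$ is an affine set meeting it. The *singularity degree* of $V$ is the least $d$ for which there are matrices $Y_1,\dots,Y_d$, orthogonal to every element of $V$, with the following properties. If $K_0=K$ and $K_i=K_{i-1}\cap Y_i^\perp$, then $Y_i\in K_{i-1}^*$ for each $i$, and $V$ meets the relative interior of $K_d$.

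Sturm's theorem [**11**] (see also [**7**]) states that $\operatorname{dist}(X,V\cap K)=O(\tau^{2^{-d}})$, uniformly over the $X$ in a bounded subset of $V$ with $\operatorname{dist}(X,K)\le\tau$.

**Theorem 6.** *Suppose that both conic programs are consistent.*

(a) *If they have homogeneous error bounds $\varphi$ and $\psi$ with $\liminf_{\tau\downarrow0}\varphi(\tau)\psi(\tau)/\tau=0$, then $\mu=\nu$.*

(b) *Let $K$ be the semidefinite cone, let $b+S$ and $c+S^\perp$ have singularity degrees $d$ and $d^*$, and suppose $\nu<\mu$. Then the exponents in Theorem 5 satisfy*

$$2^{-d}\le\theta_k\le\theta_1\le1-2^{-d^*}.$$

*For each $d\ge1$ there is a program attaining the lower bound, and for each $d^*\ge1$ there is one attaining the upper bound.*

*Proof.* (a) The linear function $\ell(x,\sigma)=\mu\sigma-\langle c,x\rangle$ is nonpositive on $H$. For $\sigma>0$ this follows from the definition of $\mu$. For $\sigma=0$, the vector $x$ is a direction of recession of the nonempty feasible set, and $\mu$ is finite.

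If $f(u,x)<+\infty$ and $R=N_\tau(u,x)$, then $\operatorname{dist}(x/R,K)=O(\tau)$. Hence

$$(\mu-f(u,x))/R=\ell(x/R,1/R)\le M\varphi(\tau)$$

for small $\tau$, with $M$ independent of $(u,x)$. Thus $\omega=O(\varphi)$, and likewise $\omega^*=O(\psi)$. Now apply (3.2).

(b) Consider the subspace of matrices $\operatorname{diag}(X,\sigma)$ with $X\in\sigma b+S$. Its singularity degree is at most $d$, as the matrices $\operatorname{diag}(Y_i,0)$ show. By Sturm's theorem, (P) has the homogeneous error bound $\tau^{2^{-d}}$. The proof of (a) gives $\omega_\lambda\le\omega=O(\tau^{2^{-d}})$ for $\lambda\le\mu$. Hence $\theta_k\ge2^{-d}$, and symmetrically $1-\theta_1\ge2^{-d^*}$.

For attainment, minimize $z$ subject to

$$X=\operatorname{diag}(z,\ z-1+w_d,\ B_1,\dots,B_d)\succeq0,\qquad B_i=\begin{pmatrix}w_{i-1}&w_i\\ w_i&y\end{pmatrix},\quad w_0=0.$$

Feasibility forces every $w_i$ to vanish, so $\mu=1$. The objective matrix is positive semidefinite and is a dual feasible solution of value $0$.

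The functionals $(B_1)_{11}$ and $(B_i)_{11}-(B_{i-1})_{12}$, for $i=2,\dots,d$, serve as $Y_1,\dots,Y_d$. The point $z=2$, $y=1$, $w=0$ lies in the relative interior of the resulting face. The singularity degree is therefore at most $d$.

Given $\tau<1$, put

$$R=\tau^{-2^{-d}},\qquad y=R,\qquad w_i=R\tau^{2^{-i}}\ \ (1\le i\le d),\qquad z=0.$$

Adding $\tau R$ to the entry $(B_1)_{11}$ makes $X$ positive semidefinite. Since $\tau R\to0$, (2.2) gives $\nu=0$. Since $|X|=O(R)$, definition (1.1) gives $\alpha(\lambda)\le2^{-d}$ for $0<\lambda<1$. By the bound already proved, the singularity degree is exactly $d$, and $\alpha=2^{-d}$ throughout the gap. Exchanging the two programs gives the example for the upper bound. ∎

To compare this with [**15**], use the spectral norm for $u$ and the trace norm for $x$. The condition $|u|\le\epsilon$ then relaxes $X\succeq0$ to $X\succeq-\epsilon I$, and $|X|-\operatorname{tr}X=O(\epsilon)$ on that set. Thus, for $\delta\le1$, $\Phi(\epsilon,\delta)$ differs by $O(\epsilon)$ from the regularized value studied there.

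When $d=d^*=1$, Theorem 6 leaves only $k=1$ and $\theta_1=\tfrac12$. Theorem 5 then says that straight lines fill the gap, which is the continuity theorem of [**15**]. For arbitrary singularity degrees, the gap is filled by finitely many families of power curves, and no other exponent contributes more than one of the levels $\lambda_j$.
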